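\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Fully Distributed Event-Triggered Consensus of Stabilizable Linear Agents With Any Prescribed Minimum Inter-Event Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses event-triggered consensus of identical stabilizable linear agents, which may be exponentially unstable, over a fixed directed graph with a spanning tree and delay-free links. For any $h>0$ chosen in advance, we design from the agent model alone an adaptive protocol whose inter-event times are at least $h$. It uses no identifiers, no global information on the graph, and no bound on the disturbances. Under bounded disturbances and link errors, the consensus error and the inputs are bounded, and the adaptive gains become constant after finitely many steps. Without these perturbations, and with an exponentially decaying triggering threshold, the error tends to zero at an asymptotic exponential rate that does not depend on the graph. For controllable agents this rate can be assigned freely, and a zero threshold gives consensus in finite time with finitely many events. Output feedback for detectable agents, clocks with a common rate but unknown offsets, and leader-follower graphs are also treated.
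\end{abstract}

\section{Introduction}

Agents that cooperate over a digital network can transmit only so often. Event-triggered control saves bandwidth by letting an agent transmit when the data held by its neighbors have become too inaccurate \cite{Tabuada,Dimarogonas}. The hardware, however, imposes a minimum time between transmissions, and this time is usually fixed before the network is formed. A protocol should therefore respect a given minimum inter-event time on whichever graph it is deployed.

Early event-triggered consensus protocols, such as those in \cite{Seyboth,Garcia}, are tuned with the eigenvalues of the Laplacian matrix. Cheng and Li \cite{ChengLi} removed this requirement by adapting the coupling weights. Their main theorem shows, for undirected connected graphs, that the consensus error and the weights are uniformly ultimately bounded. Exact consensus follows when the leakage term of the adaptive law is dropped. Their lower bound on the inter-event times tends to zero with time, and directed graphs are left open. Further adaptive designs cover external disturbances \cite{LiTang}, directed graphs with a spanning tree \cite{LiSun}, and discrete control updates \cite{ChengLv}, with the Zeno behavior excluded. Qian and Wan \cite{Qian} gave an adaptive protocol for which a uniform positive minimum inter-event time exists. A designable minimum inter-event time was obtained for single integrators in \cite{Berneburg}, and a positive one for distributed observers in \cite{LiuLi}, where the coupling gain is computed from the Laplacian. As far as we know, no existing design for exponentially unstable agents allows this time to be set to an arbitrary value before the graph is known.

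Our aim is to provide such a design. Tuning a coupling gain is not a promising route: for unstable agents that communicate slowly, a stabilizing linear gain need not exist even if the graph is known \cite{YouXie}. We start instead from max-consensus \cite{Cortes} and from the alternation of maximum and minimum phases. Tseng and Vaidya \cite{Tseng} used this alternation on directed graphs with a known bound on the network size. Charron-Bost and Moran \cite{Charron} dispensed with the bound by letting the phases grow indefinitely. Both works concern static values that are copied exactly. In our setting the errors made within a phase accumulate \cite{Muniraju} and are amplified by the unstable dynamics, so the phases have to stop growing. At the same time, no agent knows what length is sufficient.

We make the phase length of each agent an adaptive gain, which is increased when the local disagreement crosses a rapidly growing threshold. The resulting protocol works for every $h>0$, every stabilizable pair $(A,B)$, and every fixed graph with a directed spanning tree. Two arguments are new. The first shows that the gains stay bounded although they are never exchanged. The second shows that a bounded disagreement in an unstable mode must eventually be of the order of the perturbations, whatever the final gains are. Thus one protocol gives both robustness and exact consensus, with an asymptotic rate independent of the graph. For strongly connected graphs, which include those in the main theorem of \cite{ChengLi}, a simpler version satisfies a uniform input-to-state estimate. In exchange, the consensus trajectory is in general not the average one, and the transients can be large.

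Section \ref{s2} formulates the problem. Section \ref{s3} presents the protocols and their analysis, and Section \ref{s4} treats graphs with a leader. Section \ref{s5} works through an example, and Section \ref{s6} gives the conclusion.

\section{Problem Statement and Motivations}\label{s2}

We study $N\ge2$ identical agents
\begin{equation}\label{sys}
\dot x_i=Ax_i+Bu_i+w_i,\qquad y_i=Cx_i+\zeta_i,
\end{equation}
with states $x_i\in\mathbf R^n$, inputs $u_i$, and outputs $y_i$. The disturbances $w_i$ and the measurement noises $\zeta_i$ are unknown, bounded, and piecewise continuous. The consensus error is $\xi(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$.

The agents communicate without delay over a fixed directed graph $\mathcal G$, in which the edge $(j,i)$ means that $i$ hears $j$. Let $\mathcal N_i$ consist of $i$ and the agents that it hears. A root is a node with a directed path to every node. We write $D\le N-1$ for the largest distance from a root to a node.

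\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, and $\mathcal G$ has a directed spanning tree.
\end{assumption}

Let $\gamma_0>0$ be the least value of $-\mathrm{Re}\,\lambda$ over the uncontrollable eigenvalues $\lambda$ of $(A,B)$, with $\gamma_0=\infty$ if there are none. No protocol can guarantee a rate of consensus above $\gamma_0$.

Given $h>0$, we seek one rule, run by all agents and designed without knowledge of $\mathcal G$ or $N$, that achieves consensus with inter-event times at least $h$. As in \cite{ChengLi}, the inputs and the events should be unchanged when a common solution of $\dot x=Ax$ is added to all states. This excludes steering each agent to the origin separately. Except in Section \ref{s3c}, all agents start at $t=0$ and count time from there.

To see the difficulty, take $\dot x_i=\alpha x_i+u_i$ with $\alpha>0$ on an undirected graph with Laplacian $\mathcal L$, and put $a=e^{\alpha h}$. Linear coupling with period $h$ leads to $x(k+1)=a(I-c\mathcal L)x(k)$. A gain $c$ achieving consensus exists only if $\lambda_N(\mathcal L)/\lambda_2(\mathcal L)<(a+1)/(a-1)$ \cite{YouXie}. For every $h$, this fails on all sufficiently long paths.

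We shall use the seminorm $\osc(z)=\max_iz_i-\min_iz_i$ on $\mathbf R^N$ and the maps
\begin{gather*}
\Phi^+(z)_i=\max_{j\in\mathcal N_i}z_j,\qquad \Phi^-(z)_i=\min_{j\in\mathcal N_i}z_j,\\
\Phi^0(z)_i=\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}z_j .
\end{gather*}
The first lemma is the principle behind \cite{Tseng,Charron}.

\begin{lemma}\label{reset}
If $\mathcal G$ has a root and $p,q\ge D$, then $(\Phi^-)^p\circ(\Phi^+)^q$ and $(\Phi^+)^p\circ(\Phi^-)^q$ map every vector to a multiple of $\mathbf 1$.
\end{lemma}

\begin{IEEEproof}
Let $z^*$ be the largest entry of $z$ at a root. Roots hear only roots. After $q$ applications of $\Phi^+$, every root therefore holds $z^*$, and every other node holds at least $z^*$. Then $p$ applications of $\Phi^-$ bring all nodes to $z^*$. The other order is symmetric.
\end{IEEEproof}

Call a map $\Phi:\mathbf R^N\to\mathbf R^N$ \emph{admissible} if it preserves the entrywise order and $\Phi(az+b\mathbf 1)=a\Phi(z)+b\mathbf 1$ for all $a>0$ and $b\in\mathbf R$. Any map whose entries are taken from $\Phi^+$, $\Phi^-$, and $\Phi^0$ is admissible. Admissible maps fix the multiples of $\mathbf 1$.

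\begin{lemma}\label{pert}
Admissible maps do not increase $\osc$. If $a>0$ and $z(k+1)=a\Phi_k(z(k))+p(k)$ with admissible $\Phi_k$, then
\begin{multline*}
\osc\big(z(k+L)-a^L\Phi_{k+L-1}\circ\cdots\circ\Phi_k(z(k))\big)\\
\le\sum_{l=0}^{L-1}a^{L-1-l}\osc(p(k+l)).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Applying $\Phi$ to $z'+b_1\mathbf 1\le z\le z'+b_2\mathbf 1$, where $b_1$ and $b_2$ are the extreme entries of $z-z'$, gives $\osc(\Phi(z)-\Phi(z'))\le\osc(z-z')$. The first claim is the case $z'=0$. The second follows by induction on $L$ and the triangle inequality.
\end{IEEEproof}

\section{Event-Based Protocols With Prescribed Inter-Event Times for Leaderless Consensus}\label{s3}

\subsection{State-Based Adaptive Protocols}\label{s3a}

Suppose first that each agent measures its own state. Let $t_k=kh$ be the checking instants and $\theta(t)=\mu e^{-\nu t}+\mu_0$ the threshold. Agent $i$ broadcasts its state at $\tau^i_0=0$ and at
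\begin{multline}\label{trig}
\tau^i_{m+1}=\min\big\{t_k>\tau^i_m:\\
\|e^{A(t_k-\tau^i_m)}x_i(\tau^i_m)-x_i(t_k)\|>\theta(t_k)\big\}.
\end{multline}
Put $\tilde x_i(t)=e^{A(t-\tau_m^i)}x_i(\tau_m^i)$ on $[\tau^i_m,\tau^i_{m+1})$ and $e_i=\tilde x_i-x_i$. Then $\|e_i(t_k)\|\le\theta(t_k)$ for all $k$. We allow the copy of $\tilde x_j$ held by agent $i$ to be $\tilde x_j+v_{ij}$, where $v_{ij}$ is an unknown bounded link error.

The control law acts on one coordinate at a time. Let $\mathcal C$ be the controllable subspace and $n_c=\dim\mathcal C$. The Kalman decomposition and the real Jordan forms of its two diagonal blocks give an invertible matrix $T$ with the following properties. The first $n_c$ columns of $T^{-1}$ span $\mathcal C$. The matrix $TAT^{-1}$ is block upper triangular, with diagonal blocks of the form $\alpha$ or $\left[\begin{smallmatrix}\alpha&\omega\\-\omega&\alpha\end{smallmatrix}\right]$. Let $\Omega$ be the block diagonal matrix formed by the skew-symmetric parts of these blocks. Set
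\begin{gather*}
T_k=e^{-\Omega t_k}T,\qquad a_s=e^{h(TAT^{-1})_{ss}},\quad s=1,\dots,n,\\
W=\int_0^he^{-A\tau}BB^Te^{-A^T\tau}\,d\tau .
\end{gather*}

At time $t_k$, after the broadcasts, agent $i$ forms $\delta_{ii}(k)=0$ and
\[
\delta_{ij}(k)=T_k\big(\tilde x_j+v_{ij}-x_i\big)(t_k),\qquad j\in\mathcal N_i\setminus\{i\}.
\]
A superscript $s$ denotes the $s$-th coordinate, and $r_i^s(k)=\max_{j\in\mathcal N_i}|\delta^s_{ij}(k)|$. The input on $[t_k,t_{k+1})$ is
\begin{equation}\label{law}
u_i(t)=B^Te^{-A^T(t-t_k)}W^\dagger T_k^{-1}g_i(k),
\end{equation}
where $W^\dagger$ is the pseudoinverse of $W$ and $g_i(k)\in\mathbf R^n$ is defined as follows. All maxima, minima, and means are over $j\in\mathcal N_i$.

\emph{(a) If $s\le n_c$ and $a_s>1$}, the agent keeps a gain $c_i^s\in\mathcal P=\{1,2,4,\dots\}$, with $c_i^s(-1)=1$, and sets
\begin{align}
c_i^s(k)&=\min\{c\in\mathcal P: c\ge c_i^s(k-1),\ R_s(c)\ge r_i^s(k)\},\label{adapt}\\
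g_i^s(k)&=\begin{cases}\max_j\delta^s_{ij}(k)&\text{if }\lfloor k/c_i^s(k)\rfloor\text{ is even},\\
\min_j\delta^s_{ij}(k)&\text{otherwise}.\end{cases}\label{rulea}
\end{align}
The increasing unbounded function $R_s$ is given in \eqref{R} below.

\emph{(b) If $s\le n_c$ and $a_s\le1$}, then $g_i^s(k)$ is the mean of the $\delta^s_{ij}(k)$, with two exceptions that apply when $r_i^s(k)\le\kappa/(k+1)$. In that case it is their maximum if $\lfloor\sqrt k\rfloor\equiv1\pmod 3$, and their minimum if $\lfloor\sqrt k\rfloor\equiv2\pmod 3$.

\emph{(c) If $s>n_c$}, then $g_i^s(k)=0$.

\begin{remark}
Only sampled states are transmitted, and only their differences are used. The triggering rule combines the model-based estimate of \cite{Garcia}, the threshold of \cite{Seyboth}, and periodic checking \cite{Heemels}. The input \eqref{law} is a generalized hold \cite{Kabamba}, so no value of $h$ is pathological. Raising a parameter when a signal crosses a growing bound is a familiar device of switching adaptive control \cite{Fu}. Here the parameter is a phase length, and it differs from agent to agent.
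\end{remark}

\begin{algorithm}\label{alg}
Given a stabilizable pair $(A,B)$, the protocol \eqref{trig}, \eqref{law} is designed in three steps.\\
1) Choose any $h,\nu,\kappa>0$ and any $\mu,\mu_0\ge0$.\\
2) Compute $T$, $\Omega$, $a_s$, and $W$.\\
3) For each $s\le n_c$ with $a_s>1$, set
\begin{equation}\label{R}
R_s(1)=\kappa,\qquad R_s(c)=23\,c\,a_s^{3c}R_s(c/2),\quad c=2,4,\dots
\end{equation}
\end{algorithm}

The threshold and the perturbations enter the results through
\[
\eta(k)=\theta(t_k)+\sup_{t_k\le t<t_{k+1}}\Big(\max_i\|w_i(t)\|+\max_{i,j}\|v_{ij}(t)\|\Big).
\]

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let the protocol be given by Algorithm \ref{alg}. Then all inter-event times are at least $h$. For every $\Delta>0$ there is a constant $K$, depending only on $A$, $B$, the design, $\mathcal G$, and $\Delta$, such that the following hold whenever $\xi(0)\le\Delta$ and $\sup_k\eta(k)\le\Delta$.
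\begin{enumerate}
\item[(i)] The error $\xi$, the inputs $u_i$, and the gains $c_i^s$ are bounded by $K$. Each gain is constant after finitely many steps.
\item[(ii)] $\limsup_{t\to\infty}\xi(t)\le K\limsup_{k\to\infty}\eta(k)$.
\item[(iii)] If $\eta(k)=O(e^{-\gamma t_k})$ with $\gamma>0$, then $\xi(t)=O(e^{-\gamma't})$ for every $\gamma'<\min\{\gamma,\gamma_0\}$.
\item[(iv)] If $(A,B)$ is controllable and $\eta(k)=0$ for all large $k$, then after a finite time $\xi=0$, all inputs vanish, and no event occurs.
\end{enumerate}
The implied constant in (iii) and the time in (iv) may depend on the trajectory.
\end{theorem}

\begin{IEEEproof}
The bound on the inter-event times is built into \eqref{trig}. We prove (i)--(iv) in four steps.

\emph{Step 1: reduction to scalar systems.}
The range of $W$ is $\mathcal C$, and $T_k^{-1}g_i(k)\in\mathcal C$ by rule (c). Integrating \eqref{sys} under \eqref{law} therefore gives
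\[
x_i(t_{k+1})=e^{Ah}\big(x_i(t_k)+T_k^{-1}g_i(k)\big)+\hat w_i(k),
\]
where $\|\hat w_i(k)\|\le he^{\|A\|h}\eta(k)$. With $z_i(k)=T_kx_i(t_k)$, this reads
\[
z_i(k+1)=U_k\big(z_i(k)+g_i(k)\big)+T_{k+1}\hat w_i(k),
\]
where $U_k=e^{-\Omega t_{k+1}}Te^{Ah}T^{-1}e^{\Omega t_k}$. The rotations cancel in each diagonal block of $U_k$. Hence $U_k$ is upper triangular with diagonal $a_1,\dots,a_n$. Since $e^{\Omega t}$ is orthogonal, the norms of $U_k$, $T_k$, and $T_k^{-1}$ do not depend on $k$.

Collect the $s$-th coordinates of all agents in $z^s,g^s\in\mathbf R^N$. Then
\begin{equation}\label{scalar}
\begin{aligned}
z^s(k+1)&=a_s\big(z^s(k)+g^s(k)\big)+d^s(k),\\
\delta^s_{ij}(k)&=z_j^s(k)-z_i^s(k)+\sigma^s_{ij}(k).
\end{aligned}
\end{equation}
Here $\sigma_{ii}=0$ and $\sigma_{ij}(k)=T_k(e_j+v_{ij})(t_k)$ for $j\ne i$. The vector $d^s$ is the sum of $\sum_{l>s}(U_k)_{sl}(z^l+g^l)$ and the disturbance term. Every rule satisfies $|g_i^l|\le r_i^l\le\osc(z^l)+\|T\|\eta$. Thus there is a constant $K_0$, depending only on $A$, $B$, $T$, and $h$, such that $|\sigma^s_{ij}(k)|$ and $\osc(d^s(k))$ are at most
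\begin{equation}\label{eps}
\epsilon_s(k)=K_0\Big(\eta(k)+\sum_{l>s}\osc(z^l(k))\Big).
\end{equation}
Enlarging $K_0$, we also have, for $t\in[t_k,t_{k+1})$,
\begin{equation}\label{between}
\xi(t)+\max_i\|u_i(t)\|\le K_0\Big(\eta(k)+\sum_{s=1}^n\osc(z^s(k))\Big).
\end{equation}

In Steps 2 and 3 we fix $s$ and drop it from the notation. We assume that $\osc(z(0))\le\Delta'$ and $\sup_k\epsilon(k)\le\Delta'$, and write $\epsilon^*(t)=\sup_{l\ge t}\epsilon(l)$.

\emph{Step 2: coordinates under rule (a).}
Let $\bar c$ be the least element of $\mathcal P$ with $\bar c\ge\max\{2,D\}$ and $R':=R(\bar c/2)\ge\Delta'$. We claim that
\begin{equation}\label{bounded}
c_i(k)\le\bar c,\qquad\osc(z(k))\le R(\bar c)\qquad\text{for all }i,k.
\end{equation}
Suppose that $c_i(l)\le\bar c$ for all $i$ and all $l<k$. Let $\Phi_l$ be $\Phi^+$ if $\lfloor l/\bar c\rfloor$ is even and $\Phi^-$ otherwise. An agent with $c_i(l)=\bar c$ satisfies $|z_i+g_i-\Phi_l(z)_i|\le\epsilon(l)\le R'$ at step $l$. An agent with a smaller gain has $r_i(l)\le R'$ by \eqref{adapt}, so its $g_i(l)$ is within $2R'$ of the value that the gain $\bar c$ would produce. In both cases $|z_i+g_i-\Phi_l(z)_i|\le3R'$. Hence, for $0\le l<k$,
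\[
z(l+1)=a\Phi_l(z(l))+p(l),\qquad\osc(p(l))\le7aR'.
\]
Apply Lemma \ref{pert} to the last $\min\{k,3\bar c\}$ steps. The perturbations contribute at most $21\bar c\,a^{3\bar c}R'$. If $k\ge3\bar c$, these steps contain two consecutive full phases of length $\bar c\ge D$, and the unperturbed term has zero oscillation by Lemma \ref{reset}. If $k<3\bar c$, its oscillation is at most $a^{3\bar c}R'$. Thus $\osc(z(k))\le22\bar c\,a^{3\bar c}R'$, and
\[
r_i(k)\le\osc(z(k))+\epsilon(k)\le23\bar c\,a^{3\bar c}R'=R(\bar c).
\]
By \eqref{adapt}, $c_i(k)\le\bar c$, which proves \eqref{bounded} by induction.

The gains are nondecreasing integers, so they are constant from some step $k_1$ on. They may differ from each other and may be smaller than $D$, so Lemma \ref{reset} cannot be used again. We use the instability instead. For $k\ge k_1$,
\[
z(k+1)=a\Psi_k(z(k))+p(k),\qquad\osc(p(k))\le3a\epsilon(k),
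\]
where $\Psi_k(z)_i$ is $\Phi^+(z)_i$ or $\Phi^-(z)_i$ according to the parity of $\lfloor k/c_i(k_1)\rfloor$. This defines $\Psi_k$ for all $k\ge0$, with period $2\bar c$. Let $\Theta=\Psi_{2\bar c-1}\circ\cdots\circ\Psi_0$.

Since maximum and minimum distribute over each other, every entry of every power of $\Theta$ has the form $\max_{S\in\mathcal S}\min_{j\in S}z_j$ for some family $\mathcal S$ of subsets of $\{1,\dots,N\}$. The powers of $\Theta$ therefore form a semigroup with at most $2^{N2^N}$ elements. A finite semigroup contains an idempotent, so $\Theta^{2q}=\Theta^q$ for some $1\le q\le2^{N2^N}$.

Put $L=2\bar cq$ and let $k\ge k_1$ be a multiple of $L$. Lemma \ref{pert}, over $L$ and over $2L$ steps, yields
\begin{align*}
\osc\big(z(k+L)-a^L\Theta^q(z(k))\big)&\le3La^L\epsilon^*(k),\\
\osc\big(z(k+2L)-a^{2L}\Theta^q(z(k))\big)&\le6La^{2L}\epsilon^*(k).
\end{align*}
Eliminating $\Theta^q(z(k))$ gives
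\[
\osc(z(k+L))\le a^{-L}\osc(z(k+2L))+9La^L\epsilon^*(k).
\]
We iterate this inequality forward in time. Since $a>1$, $\epsilon^*$ is nonincreasing, and $\osc(z)$ is bounded by \eqref{bounded}, we obtain
\[
\osc(z(k+L))\le\frac{9La^L}{1-a^{-L}}\,\epsilon^*(k).
\]
For $k+L\le k'<k+2L$, Lemma \ref{pert} gives $\osc(z(k'))\le a^L\osc(z(k+L))+3La^L\epsilon^*(k)$. Consequently,
\begin{equation}\label{tail}
\osc(z(k))\le K_1\epsilon^*(k-2L)\qquad\text{for all }k\ge k_1+2L,
\end{equation}
where $K_1$ and $L$ are bounded in terms of $a$, $N$, and $\bar c$.

\emph{Step 3: coordinates under rule (b).}
The map $\Phi^0$ is a stochastic matrix. In its $D$-th power, the column of a root has all entries at least $N^{-D}$. Hence $\osc((\Phi^0)^lz)\le\rho^{l-D}\osc(z)$, where $\rho=(1-N^{-D})^{1/D}<1$. Under rule (b), $g_i(k)$ is within $2\kappa/(k+1)$ of the mean of the $\delta_{ij}(k)$. Thus $z(k+1)=a\Phi^0z(k)+p(k)$ with
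\begin{equation}\label{pb}
\osc(p(k))\le3\epsilon(k)+4\kappa/(k+1),
\end{equation}
and the last term is absent when $\lfloor\sqrt k\rfloor\equiv0\pmod 3$. As $a\le1$, we have for $k\ge k_0$
\begin{equation}\label{lin}
\begin{aligned}
\osc(z(k))\le{}&\rho^{k-k_0-D}\osc(z(k_0))\\
&+\sum_{l=k_0}^{k-1}\rho^{k-1-l-D}\osc(p(l)).
\end{aligned}
\end{equation}
So $\osc(z)$ is bounded in terms of $\Delta'$, $\kappa$, and $\mathcal G$, and
\begin{equation}\label{limb}
\limsup_{k\to\infty}\osc(z(k))\le\frac{3\rho^{-D}}{1-\rho}\limsup_{k\to\infty}\epsilon(k).
\end{equation}

Suppose now that $\epsilon$ decays exponentially. Call the steps $q^2\le k<(q+1)^2$ stage $q$. Applying \eqref{lin} over a stage $q\equiv0\pmod3$ shows that $\osc(z((q+1)^2))$ is exponentially small in $q$. At every step, $z_i+g_i$ lies within $\epsilon(k)$ of the interval spanned by the entries of $z$, so $\osc(z(k+1))\le\osc(z(k))+3\epsilon(k)$. Using this over the next three stages, we find $\osc(z(k))=O(e^{-\beta\sqrt k})$ for some $\beta>0$.

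It follows that $r_i(k)\le\kappa/(k+1)$ for all $i$ and all large $k$. From then on the stages apply $\Phi^0$, $\Phi^+$, and $\Phi^-$ in turn, with perturbations of oscillation at most $3\epsilon(k)$. For large $k$, choose $q\equiv1\pmod3$ with $\lfloor\sqrt k\rfloor-4\le q\le\lfloor\sqrt k\rfloor-2$. There are at most $10\sqrt k$ steps from $q^2$ to $k-1$. They include the stages $q$ and $q+1$, each longer than $D$. Lemmas \ref{reset} and \ref{pert} give
\begin{equation}\label{tailb}
\osc(z(k))\le30\sqrt k\,\epsilon^*(k-10\sqrt k)\qquad\text{for all large }k.
\end{equation}

\emph{Step 4: the cascade.}
For $s>n_c$, rule (c) and stabilizability give
\begin{equation}\label{unc}
\osc(z^s(k+1))\le e^{-\gamma_0h}\osc(z^s(k))+\epsilon_s(k).
\end{equation}
We show, for $s=n,n-1,\dots,1$, that $\osc(z^s)$ has the properties claimed for $\xi$ in (i)--(iv). If they hold for all $l>s$, they hold for $\epsilon_s$ by \eqref{eps}. Since also $\osc(z^s(0))\le\|T\|\Delta$, Steps 2 and 3 apply with a number $\Delta'$ that depends only on the data listed in the theorem.

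Boundedness then follows from \eqref{bounded}, \eqref{lin}, or \eqref{unc}, and (ii) follows from \eqref{tail}, \eqref{limb}, or \eqref{unc}. Property (iii) follows from \eqref{tail}, \eqref{tailb}, or \eqref{unc}, each of which preserves every rate below $\min\{\gamma,\gamma_0\}$. In case (iv) we have $n_c=n$, and the right sides of \eqref{tail} and \eqref{tailb} vanish for large $k$. This completes the induction.

By \eqref{between}, the same properties hold for $\xi$ and the inputs. The statement on the gains was proved in Step 2. Finally, in case (iv) we eventually have $\dot e_i=Ae_i$ and $e_i(t_k)=0$, so \eqref{trig} produces no further event.
\end{IEEEproof}

\begin{corollary}
Under the conditions of Theorem \ref{main}, let $w_i=0$, $v_{ij}=0$, and $\mu_0=0$. Then $\xi(t)=O(e^{-\gamma't})$ for every $\gamma'<\min\{\nu,\gamma_0\}$. If moreover $(A,B)$ is controllable and $\mu=0$, consensus is reached in finite time with finitely many broadcasts.
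\end{corollary}

\begin{remark}
If each packet is received with a bounded error, then $v_{ij}$ is this error propagated by $e^{At}$. It stays bounded provided that the agents also broadcast at least once in every $H$ checking instants, for some fixed $H$. Such additional broadcasts affect only the last assertion of (iv).
\end{remark}

If the graph is known to be strongly connected, no adaptation is needed and the estimates become uniform.

\begin{theorem}\label{strong}
Let $(A,B)$ be stabilizable and $\mathcal G$ strongly connected. Replace rules (a) and (b) by $g_i^s(k)=\max_j\delta_{ij}^s(k)$. For every $\gamma\in(0,\gamma_0)$ there is a constant $K$, depending only on $A$, $B$, $T$, $h$, $\gamma$, and $D$, such that
\[
\xi(t)\le Ke^{-\gamma t}\xi(0)+K\max_{l:\,t_l\le t}e^{-\gamma(t-t_l)}\eta(l)
\]
for all $t\ge0$, all initial states, and all perturbations. If $(A,B)$ is controllable and $\eta\equiv0$, then $\xi(t)=0$ for $t\ge nDh$.
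\end{theorem}

\begin{IEEEproof}
Step 1 above is unchanged. Every node is a root, so $(\Phi^+)^D$ maps every vector to a multiple of $\mathbf 1$. For $s\le n_c$ we have $z^s(k+1)=a_s\Phi^+(z^s(k))+p(k)$ with $\osc(p(k))\le(2a_s+1)\epsilon_s(k)$. Lemma \ref{pert} over the last $\min\{k,D\}$ steps gives
\begin{equation}\label{fir}
\osc(z^s(k))\le K_2\Big(\osc(z^s(0))1_{\{k<D\}}+\!\!\sum_{l=\max\{0,k-D\}}^{k-1}\!\!\epsilon_s(l)\Big),
\end{equation}
where $K_2$ depends only on $a_s$ and $D$. Write $|f|_k=\max_{0\le l\le k}e^{\gamma t_l}f(l)$. By \eqref{fir} and \eqref{unc}, there is $K_3$ such that
\[
|\osc(z^s)|_k\le K_3\big(\osc(z^s(0))+|\epsilon_s|_k\big)
\]
for all $s$ and $k$. Backward induction on $s$ with \eqref{eps}, followed by \eqref{between}, proves the estimate. If $n_c=n$ and $\eta\equiv0$, the same induction with \eqref{fir} shows that $\osc(z^s(k))=0$ for $k\ge(n-s+1)D$.
\end{IEEEproof}

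\begin{remark}
Theorem \ref{strong} applies to the undirected connected graphs of \cite[Theorem 1]{ChengLi}. It gives uniform ultimate boundedness under disturbances and, when these are absent and $\mu_0=0$, exact exponential consensus with the same protocol. The lower bound on the inter-event times in \cite[Theorem 2]{ChengLi}, which decays with time, is replaced by an arbitrary constant. Theorem \ref{main} covers all graphs with a spanning tree, but its constant $K$ depends on $\Delta$ and is very conservative.
\end{remark}

\begin{remark}
Transients that are exponential in $D$ cannot be avoided by a protocol in which information crosses at most one edge per checking instant and the inputs vanish when all initial states agree. Take $\dot x_i=\alpha x_i+u_i$, $\alpha>0$, on an undirected path with $2p$ nodes. Let the first $p$ states start at $1$ and the others at $0$. Before time $(p-1)h$, neither end node can distinguish this from an initial agreement. Both apply zero input, so $\xi((p-1)h)\ge e^{\alpha(p-1)h}\xi(0)$.
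\end{remark}

\subsection{Observer-Based Adaptive Protocols}

Suppose now that agent $i$ measures only $y_i$ and that $(A,C)$ is detectable. Choose $F$ such that $A+FC$ is Hurwitz, and let $-\gamma_F$ be the largest real part of its eigenvalues. Each agent runs the observer
\[
\dot\chi_i=A\chi_i+Bu_i+F(C\chi_i-y_i)
\]
and applies the protocol of Algorithm \ref{alg} with $\chi_i$ in place of $x_i$. We add the supremum of $\max_i\|\zeta_i(t)\|$ over $[t_k,t_{k+1})$ to $\eta(k)$.

\begin{theorem}
Let Assumption \ref{ass} hold, let $(A,C)$ be detectable, and let $\Delta$ also bound $\|\chi_i(0)-x_i(0)\|$ for all $i$. Then the observer-based protocol has inter-event times at least $h$ and satisfies (i)--(iii) of Theorem \ref{main}, with $\min\{\gamma,\gamma_0,\gamma_F\}$ in (iii) and with $K$ depending also on $C$ and $F$.
\end{theorem}

\begin{IEEEproof}
The error $\varepsilon_i=\chi_i-x_i$ obeys $\dot\varepsilon_i=(A+FC)\varepsilon_i-F\zeta_i-w_i$. It is therefore bounded by a multiple of $\Delta$, and its upper limit is at most a multiple of $\limsup\eta$. In case (iii) it decays at every rate below $\min\{\gamma,\gamma_F\}$. The $\chi_i$ satisfy the state equation in \eqref{sys} with the disturbances $FC\varepsilon_i-F\zeta_i$, which have the same three properties. Apply Theorem \ref{main} to the $\chi_i$ and use $\xi\le\max_{i,j}\|\chi_i-\chi_j\|+2\max_i\|\varepsilon_i\|$.
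\end{IEEEproof}

\subsection{Protocols for Unsynchronized Clocks}\label{s3c}

The common time origin can be dropped if each packet carries a time stamp. Let the clock of agent $i$ read $t+o_i$, with an unknown offset $o_i\ge0$. Each agent runs the protocol of Section \ref{s3a} on its own clock. It applies zero input until its first checking instant, broadcasts at that instant, and uses $\delta_{ij}=0$ until it has heard from $j$. An agent that receives a clock reading ahead of its own adopts that reading and sets its input to zero. It resumes, with a broadcast, at the first checking instant that is at least $h$ later.

\begin{theorem}
Under Assumption \ref{ass}, all conclusions of Theorem \ref{main} hold for this protocol, for arbitrary offsets, with $K$ allowed to depend on them.
\end{theorem}

\begin{IEEEproof}
The inter-event times are at least $h$ by construction. Offsets only increase and take values among the $N$ initial ones, so there are at most $N(N-1)$ adoptions. If none occurs during a time $2h$, every agent has broadcast its current reading without effect, and none occurs later. Hence from time $2hN^2$ on, all agents are running and $o_i\ge o_j$ on every edge $(j,i)$. Each strongly connected component then has a common clock. The inputs are bounded by a constant times the sampled relative data, so on any fixed initial interval $\xi$, the $e_i$, and the gains are bounded in terms of $\Delta$.

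The proof of Theorem \ref{main} remains valid from any starting index and any initial gains, provided that $\bar c$ is taken at least as large as these gains. For the estimates, it uses \eqref{trig} only through a bound on $\|e_j(t_k)\|$. Order the components so that all edges between them point forward. We show by induction that, on the union of the first components, the disagreement, the inputs, and the errors $e_j(t)$ have the properties claimed for $\xi$ in (i)--(iv).

Let $\mathcal U$ be the union of the components already treated, possibly empty, and let $\mathcal K$ be the next one. Agents in $\mathcal U$ hear only agents in $\mathcal U$. For $j\in\mathcal U$, let $\hat u_j$ be the input that the protocol would compute on the clock of $\mathcal K$ from the exact relative states. It is bounded by a constant times the sampled disagreement in $\mathcal U$. We may regard $j$ as applying $\hat u_j$ and suffering the additional disturbance $B(u_j-\hat u_j)$.

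Then $\mathcal U\cup\mathcal K$ is a network with a spanning tree and a common clock. Its perturbation level includes these disturbances and the errors $e_j$, $j\in\mathcal U$, all of which have properties (i)--(iv) by hypothesis. The proof of Theorem \ref{main} gives the claim for the disagreement on $\mathcal U\cup\mathcal K$ and for the inputs and gains in $\mathcal K$. (For a single node it is trivial.) For $i\in\mathcal K$, the claim for $e_i$ follows from $\dot e_i=Ae_i-Bu_i-w_i$ and the threshold at the latest checking instant. Events stop in case (iv) as before.
\end{IEEEproof}

\section{Event-Based Protocols With Prescribed Inter-Event Times for Leader-Follower Consensus}\label{s4}

Let agent $1$ be a leader, which hears no other agent and may be driven by an unknown bounded piecewise continuous input $u_0$. No separate design is needed. The subgraph of the followers may be directed, and the followers need not know which of their links comes from the leader.

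\begin{corollary}
Let $(A,B)$ be stabilizable and let the leader be a root of $\mathcal G$. Suppose that the leader broadcasts according to \eqref{trig} and the followers use the protocol of Algorithm \ref{alg}. With $Bu_0$ included in $w_1$, the conclusions of Theorem \ref{main} hold, and in particular (i)--(iv) apply to $\max_i\|x_i-x_1\|$.
\end{corollary}

\begin{IEEEproof}
Since $\mathcal N_1=\{1\}$, the protocol would assign zero input to the leader. The network is thus a special case of the one in Theorem \ref{main}, and $\|x_i-x_1\|\le\xi$.
\end{IEEEproof}

\section{An Illustrative Example}\label{s5}

The following example can be checked by hand. Let $\dot x_i=(\ln2)x_i+u_i$, $h=1$, and $T=1$, so that $a_1=2$ and \eqref{law} becomes $u_i(t)=\frac{8\ln2}{3}\,2^{k-t}g_i(k)$. Take four agents with the edges $(1,2)$, $(2,3)$, $(3,4)$, $(4,2)$, and $(4,3)$, for which $D=3$. Let $\eta\equiv0$ and $x(0)=(1,0,0,0)$. Then $2^{-k}x(t_k)$ is a binary vector for every $k$.

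For $\kappa=1$ we have $R_1(1)=1$, $R_1(2)=2944$, and $R_1(4)>10^9$. The binary vector evolves as follows.
\begin{center}
\begin{tabular}{c|l}
$2^{-k}x(t_k)$ & $k$\\\hline
$(1,0,0,0)$ & $0,3,4,7,8,11,12,\dots,16$\\
$(1,1,0,0)$ & $1,5,9,17$\\
$(1,1,1,0)$ & $2,6,10,18$\\
$(1,1,1,1)$ & $19,20,\dots$
\end{tabular}
\end{center}
The gains of agents $2$, $3$, and $4$ all equal $2$ by step $2$. This phase length is too short. The value of the root never reaches agent $4$, and each minimum phase undoes the progress made. The growing disagreement raises the three gains to $4$ at steps $12$, $17$, and $18$, respectively. Consensus is exact at $t=19$, and no later event occurs. For $\kappa=10^{-4}$, each of these agents takes the gain $4$ as soon as it sees a disagreement, and consensus is exact at $t=3$. The choice of $\kappa$ thus has a strong effect on the transient, although Theorem \ref{main} holds for every $\kappa>0$.

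\section{Conclusion}\label{s6}

For identical stabilizable linear agents on a fixed directed graph with a spanning tree, any minimum inter-event time can be prescribed without knowing the graph. The adaptive protocol given here keeps the consensus error bounded under bounded perturbations. It drives the error to zero when the perturbations and the threshold vanish, at a graph-independent asymptotic rate if they do so exponentially. The analysis assumes delay-free links and clocks that run at the same rate. Removing these assumptions, and finding an asymptotic gain on general directed graphs that does not depend on the size of the initial error and of the perturbations, remain open.

\end{document}
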